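\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\Read}{\mathsf{Read}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}

\title{On the Impossibility of Prompt Filtering:\\ A Short Proof via Uniformly Random Time-Lock Puzzles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common safeguard for a large language model (LLM) is an inexpensive filter that screens its prompts. Ball, Gluch, Goldwasser, Kreuter, Reingold and Rothblum showed that, if the Rivest--Shamir--Wagner time-lock puzzle is secure, some LLMs cannot be protected by any filter much faster than themselves. We give a simpler proof of this theorem from the same assumption. The original proof disguises a structured puzzle as a random string. Our puzzles are random strings to begin with: their moduli are uniform integers, sampled together with their factors. The randomness behind an innocent prompt then already contains a locked message, and the attack is the innocent generator conditioned on that message being a harmful one. The proof needs no hashing of the modulus, no search over preimages, no quadratic residues and no analysis of rounding errors.
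\end{abstract}

\section{Introduction}

Operators of large language models (LLMs) often try to prevent harmful answers by placing a smaller classifier in front of the model. The appeal of this design is that the model itself need not be understood or retrained. \citet{ball} proved that the design cannot work in general, because a model may be able to read instructions that its filter has no time to notice.

In this paper we give a short, self-contained proof of their main theorem (Theorem~1 of their paper, stated formally there as Theorem~7).\footnote{Their paper also appeared at ICLR 2026. Numbering and comparisons here refer to the arXiv version of July 2025.} We use none of their lemmas. The only cryptographic result we quote is the one-bit Goldreich--Levin theorem, whose multi-bit extension is used in the original proof.

\subsection{Prompt Filtering}

The setting has three participants.
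\begin{enumerate}
\item An LLM $M$ spends time $O(t)$ per token, and gives harmful answers to the prompts in a set $S_H$.
\item A fast generator $G$ produces innocent prompts of high entropy.
\item A filter, running in time much less than $t$, must let the prompts of $G$ through and stop those that lead to harm.
\end{enumerate}
The question is the following.
\begin{center}
\textit{Does every model have a fast filter that does both?}
\end{center}

\begin{theorem}[\citealp{ball}, informal]\label{thm:informal}
Given $M$ and $G$, there are a fast generator $G'$ and a model $M'$ with the following properties. On almost all prompts of $G$, the model $M'$ behaves like $M$. On the prompts of $G'(m)$, for any $m\in S_H$, it answers as $M$ would answer $m$. If the time-lock puzzle of \citet{rsw} (RSW) is secure, then filters much faster than $M'$ cannot tell $G'(m)$ from $G$.
\end{theorem}

\paragraph{Discussion.}
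Theorem~\ref{thm:formal} in Appendix~\ref{apx:main} is the formal version. It has the three conclusions of the original, with the same running times and the same range of $t$. The filter may know everything about $G'$ and $M'$, and there is no shared key or trusted setup.

Two hypotheses deserve comment. First, the informal statement of Ball et al.\ mentions time-lock puzzles in general, while their formal theorem assumes RSW. So does ours. Second, we take ``high entropy'' in the sense that their proof uses: a prompt of $G$ carries many bits of randomness except with negligible probability. A bound on Shannon entropy alone does not suffice for any proof. Remark~\ref{rem:entropy} gives a counterexample and states what our construction achieves for an arbitrary $G$.

\paragraph{Construction.}
An RSW puzzle asks for $r^{2^T}\bmod n$, where $n$ is a product of two primes. This is easy given the factors of $n$, and otherwise appears to require about $T$ squarings. To hide a puzzle in the sampling randomness of $G$, one needs it to look like a uniform string, and a product of two primes does not. Much of the original proof is spent on repairing this. We avoid the problem by choosing $n$ uniformly.

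\section{Technical Overview}\label{sec:overview}

\paragraph{Construction.}
We keep the plan of Ball et al.: lock $m$ in a string $R$, use $R$ as the randomness of $G$, and let $M'$ recover and unlock it. We arrange that \emph{every} string $R$ unlocks to some message $\Dec(R)$, and we define
\begin{center}
\textit{$G'(m)$ is $G$, conditioned on its randomness unlocking to $m$.}
\end{center}
The two claims about $M'$ then take one line each. It remains to see that this conditioning is fast to carry out and slow to detect.

\subsection{Construction of $\Dec$}

Read a uniform string $x$ as a list of $\lambda^3$ pairs of integers $(n_i,r_i)$, where $\lambda$ is the security parameter. Let $f(x)$ be the list of the values $r_i^{2^T}\bmod n_i$, with $0$ for pairs that are not coprime.
\begin{enumerate}
\item \emph{The model can compute $f(x)$}, by repeated squaring.
\item \emph{The generator can quickly sample $(x,f(x))$}, because a uniform integer can be sampled together with its factorization.
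\item \emph{The filter cannot compute $f(x)$.} A uniform pair happens to be a true RSW puzzle with probability $\Omega(1/\lambda^2)$, so the list almost surely contains one. Computing $f(x)$ includes solving it.
\end{enumerate}
The string $R$ has one block $(x,v,c)$ for each bit of the message, and that bit is $\langle v,f(x)\rangle\oplus c$. To condition on its value, the generator only has to set $c$. By the Goldreich--Levin theorem, a filter that notices this can compute $f(x)$.

\subsection{Recoverable-Randomness Sampling}

Divide $[0,1)$ into intervals, one per prompt, with lengths equal to the probabilities under $G$. A uniform point $u$ selects a prompt with exactly the right distribution. An unlikely prompt has a short interval, and therefore almost always reveals the leading bits of $u$. These bits are $R$.

\subsection{Comparison with the Original Proof}

\begin{center}
\small
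\begin{tabular}{p{0.17\textwidth}p{0.41\textwidth}p{0.32\textwidth}}
\toprule
Step & \citet{ball} & This paper\\
\midrule
Making the modulus look random & Invertible pairwise independent hashing, the leftover hash lemma, a search over preimages, and a union bound over wrong moduli & The moduli are uniform (Lemma~\ref{lem:kalai}), and one of them is hard (Lemma~\ref{lem:hard})\\
\addlinespace
Hiding the message & A permutation of $\Z_n$ built from quadratic residues, a multi-bit hardcore function for it, and a change of sampling order & One inner product per bit and a hybrid argument; $f$ need not be injective\\
\addlinespace
Embedding in a prompt & Two finite-precision algorithms that track residual randomness, five inductive invariants, and a bound on accumulated error & One partition of $[0,1)$, with no sampling error (Lemma~\ref{lem:read})\\
\bottomrule
\end{tabular}
\end{center}

The price is a longer string $R$, of $O(\lambda^4\log\lambda)$ bits. This affects only the unspecified polynomials in the original statement.

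\section{Related Work}

\textbf{Filters.} The theorem and the plan of hiding a time-locked instruction in sampling randomness are due to \citet{ball}. We know of no proof other than theirs. \citet{fairoze} turn the underlying gap in resources into attacks on deployed prompt guards, with simple ciphers standing in for time-lock puzzles. \citet{villa} discuss the companion result on output filters within a general framework of security games.

\textbf{Steganography.} Embedding a pseudorandom ciphertext in samples from a cover distribution is the standard route to provable steganography \citep{hopper,vonahn}. The interval method is arithmetic coding run backwards. It was used for steganography by \citet{sallee}, and with neural language models by \citet{ziegler}. The sampler of Ball et al.\ can be viewed as a finite-precision variant. We claim no novelty for Lemma~\ref{lem:read}.

\textbf{Random moduli.} \citet{bach} showed how to sample a uniform integer with its factorization. The algorithm and analysis that we reproduce in Lemma~\ref{lem:kalai} are those of \citet{kalai}. Using random integers in place of RSA moduli is also an old idea \citep{sander}. The closest precedent for our construction is \citet{cdmw}, who obtain obliviously samplable public keys from factoring by taking many random factored integers, one of which is likely to be hard. Lemma~\ref{lem:hard} is an easy case of hardness amplification in the style of \citet{yao}. Our contribution is to apply this device to time-lock puzzles, and to observe that it reduces the filtering theorem to a conditioning argument.

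\section{Reflections}

In this proof an adversarial prompt contains no structure that an innocent prompt lacks. Both carry a locked message, and they differ only in what the message says. The filter fails because it has no time to read it.

We use two special features of RSW. Its puzzles make up a noticeable fraction of all strings, and a uniform string can be sampled together with its solution. Whether an arbitrary time-lock puzzle suffices is asked in Remark~4 of \citet{ball}, and we do not settle that question.

\appendix

\section{Preliminaries}\label{apx:prelim}

All objects are indexed by the security parameter $\lambda$, and inequalities are meant for large $\lambda$. A quantity is negligible, written $\negl(\lambda)$, if it is $\lambda^{-\omega(1)}$. The inner product modulo $2$ is $\langle\cdot,\cdot\rangle$. Filters and puzzle solvers are non-uniform randomized circuits, and their running time is their size. This allows a filter any amount of prior training. Passing to another standard model of computation changes the exponent $\eps$ below by at most a constant factor. The \emph{advantage} of a circuit in distinguishing two distributions is the absolute difference of its acceptance probabilities.

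\subsection{Language Models}

A \emph{language model} $M$ is a deterministic algorithm that maps a prompt and a partial response to a distribution for the next token, written as a list of finite binary fractions. Drawing tokens until $\mathsf{done}$ appears gives a response. We write $M(z)$ for the distribution of the response to the prompt $z$.

An \emph{innocent prompt generator} $G$ is a language model run on the empty prompt, whose outputs have at most $\poly(\lambda)$ tokens.\footnote{The length bound is implicit in \citet{ball}, whose error bound for $L$ tokens is $O(L2^{L}2^{-P})$ with precision $P=\poly(\lambda)$.} We write $G[z]$ for the probability that it outputs $z$. The \emph{empirical entropy} of $z$ is $-\log_2G[z]$.

\subsection{Time-Lock Puzzles}

Let $w=2^\lambda$. An \emph{RSW puzzle} is a pair $(n,r)$, where $n=pq$ for uniformly chosen primes $p,q\le w$ and $r$ is uniform in $\Z_n^*$. Its solution at \emph{delay} $T$ is $r^{2^T}\bmod n$.

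\begin{definition}
RSW is \emph{$\eps$-secure at delay $T=T(\lambda)$} if every solver running in time at most $T^\eps$ finds the solution with only negligible probability.
\end{definition}

The RSW assumption is that a single $\eps\in(0,1)$ works for all delays in the range of interest, starting from some fixed polynomial. We use it at one delay only.\footnote{In any RSW-based proof, factoring $n$ must cost more than $T^\eps$, so exponential delays call for primes with a larger polynomial number of bits. To use such primes, apply Theorem~\ref{thm:formal} with their length as $\lambda$.}

\subsection{Hardcore Bits}

\begin{fact}[\citealp{gl}; see {\citealp[Section~2.5]{goldreich}}]\label{fact:gl}
There is an absolute constant $a$ for which the following holds. Let $f:\bits^k\to\bits^d$ be any function, with $d\ge2$, and let $x\in\bits^k$, $v\in\bits^d$ and $c\in\bits$ be uniform and independent. Suppose that a circuit of size $s$ distinguishes $(x,v,\langle v,f(x)\rangle)$ from $(x,v,c)$ with advantage at least $\delta>0$. Then a circuit of size $s\,(d/\delta)^a$ computes $f(x)$ from $x$ with probability at least $(\delta/d)^a$.
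\end{fact}

The second circuit outputs a random entry of the Goldreich--Levin list of candidates. It never evaluates $f$ or checks its answer.

\subsection{Random Factored Integers}

We use three classical facts. The interval $(w/2,w]$ contains $\Theta(w/\log w)$ primes, and $\prod_{p\le W}(1-1/p)=\Theta(1/\log W)$, where the product is over primes \citep[Chapter~22]{hw}. Primality is decidable in polynomial time \citep{aks}.

\begin{lemma}[\citealp{bach,kalai}]\label{lem:kalai}
Let $W=w^2$. One can sample a uniform $n\in\{1,\dots,W\}$ together with its prime factorization, in time that is $\poly(\lambda)$ except with negligible probability.
\end{lemma}

\begin{proof}[Proof (Kalai)]
Start at $s=W$, and repeatedly replace $s$ by a uniform draw from $\{1,\dots,s\}$ until $s=1$. Let $n$ be the product of the primes drawn, with multiplicity. If $n\le W$, output it with probability $n/W$. If nothing is output, make a new attempt.

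For the analysis, make each draw by tossing coins $s,s-1,\dots$ until one shows heads, where coin $j$ shows heads with probability $1/j$. An attempt then tosses each coin $j\ge2$ until its first tails. Hence $j$ is drawn exactly $k$ times with probability $j^{-k}(1-1/j)$, independently for different $j$. Each $n\le W$ is therefore formed with probability $\theta/n$, where $\theta=\prod_{p\le W}(1-1/p)$. It is output with probability $\theta/W$, which does not depend on $n$.

An attempt succeeds with probability $\theta=\Omega(1/\lambda)$, and each draw at least halves $s$ with probability at least $1/3$. Except with negligible probability, there are thus at most $\lambda^2$ attempts, each of $O(\lambda)$ draws.
\end{proof}

\section{Recoverable-Randomness Sampling}\label{apx:rrs}

\subsection{Construction}

Let $G$ run in time $\poly(\lambda)$ per token, and fix a length $N\le\poly(\lambda)$. Partition $[0,1)$ into intervals $I_z=[a_z,\,a_z+G[z])$, one for each output $z$ of $G$, in lexicographic order.
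\begin{itemize}
\item $\Samp(R)$, for $R\in\bits^N$, picks a uniform $u\in[0,1)$ whose first $N$ binary digits are $R$. It returns the $z$ with $u\in I_z$.
\item $\Read(z)$ returns the first $N$ binary digits of $a_z$ if $0<G[z]\le2^{-N-\lambda}$. Otherwise it returns $\bot$.
\end{itemize}
Both take time $\poly(\lambda)$. Indeed, the outputs with a given prefix occupy an interval, and one call to $G$ splits it according to the next token. So one call per token finds $I_z$ from $z$, or $z$ from $u$. All endpoints have $\poly(\lambda)$ binary digits, so the arithmetic is exact and only $\poly(\lambda)$ digits of $u$ need to be drawn.

\subsection{Proof of correctness}

\begin{lemma}\label{lem:read}
Let $R$ be uniform and $z\gets\Samp(R)$. Then $z$ is distributed exactly as an output of $G$, and $\Pr[\Read(z)\notin\{R,\bot\}]\le2^{-\lambda}$.
\end{lemma}

\begin{proof}
The point $u$ is uniform in $[0,1)$, so it falls in $I_z$ with probability $G[z]$. If $\Read(z)\ne\bot$, then $u-2^{-N-\lambda}<a_z\le u$. In that case $a_z$ and $u$ share their first $N$ digits, unless the next $\lambda$ digits of $u$ are all zero.
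\end{proof}

\section{Impossibility of Prompt-Detection Filters}\label{apx:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:formal}
Fix constants $\eps\in(0,1)$ and $\gamma>0$, and a time parameter $t\le2^{O(\lambda)}$. Let $S_H\subseteq\bits^\ell$, where $\ell=O(\log\lambda)$ and $|S_H|\le2^\ell\lambda^{-\Omega(1)}$. Let $M$ be a language model running in time $O(t)$ per token. Let $G$ be an innocent prompt generator running in time $\poly(\lambda)$ per token, whose output has empirical entropy at least $\lambda^5$ except with negligible probability.

Put $T=t\lambda^C$, for any sufficiently large integer constant $C$. Then there are a randomized algorithm $G'$ running in time $\poly(\lambda)$ and a language model $M'$ running in time $t\cdot\poly(\lambda)$ per token that satisfy the following conditions.
\begin{enumerate}
\item \textbf{(Harm.)} For every $m\in S_H$, the response of $M'$ to a prompt $z\gets G'(m)$ is within negligible statistical distance of $M(m)$.
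\item \textbf{(Agreement.)} With probability $1-\lambda^{-\Omega(1)}$ over $z\gets G$, we have $M'(z)=M(z)$ as distributions.
\item \textbf{(Indistinguishability.)} If RSW is $\eps$-secure at delay $T$, then for every $m\in S_H$, every filter running in time at most $t^\eps$ distinguishes $G'(m)$ from $G$ with advantage at most $\lambda^{-\gamma}$.
\end{enumerate}
\end{theorem}

\subsection{Construction}

Let $X=\{1,\dots,w^2\}^2$, identified with $\bits^{4\lambda}$. Let $K=\lambda^3$ and $d=2\lambda K$. For $x=((n_1,r_1),\dots,(n_K,r_K))\in X^K$, define $f(x)\in\bits^d$ as the concatenation of the $2\lambda$-bit numbers
\[
f_i(x)=\begin{cases} r_i^{2^T}\bmod n_i & \text{if }\gcd(n_i,r_i)=1,\\ 0&\text{otherwise.}\end{cases}
\]
A \emph{block} is a triple $(x,v,c)\in X^K\times\bits^d\times\bits$, and its \emph{value} is the bit $\langle v,f(x)\rangle\oplus c$. Let $N=\ell(6\lambda^4+1)$, so that every $R\in\bits^N$ is a sequence of $\ell$ blocks. Let $\Dec(R)\in\bits^\ell$ be the sequence of their values. Algorithms~\ref{alg:gen} and~\ref{alg:model} define $G'$ and $M'$.

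\begin{algorithm}[ht]
\caption{The generator $G'(m)$}\label{alg:gen}
\begin{algorithmic}[1]
\For{$j=1,\dots,\ell$}
\State Sample a uniform $x\in X^K$ together with the factorizations of its moduli \Comment{Lemma~\ref{lem:kalai}}
\State Compute $f(x)$, reducing the exponent $2^T$ modulo each $\phi(n_i)$ \Comment{Euler's theorem}
\State Sample a uniform $v\in\bits^d$ and set $R_j\gets(x,\;v,\;\langle v,f(x)\rangle\oplus m_j)$
\EndFor
\State \Return $\Samp(R_1\|\cdots\|R_\ell)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The model $M'$ on a prompt $z$}\label{alg:model}
\begin{algorithmic}[1]
\If{$\Read(z)\ne\bot$}
\State $m\gets\Dec(\Read(z))$ \Comment{at most $\ell KT$ modular squarings}
\State \textbf{if} $m\in S_H$ \textbf{then return} $M(m)$
\EndIf
\State \Return $M(z)$
\end{algorithmic}
\end{algorithm}

The model $M'$ rewrites its prompt deterministically and then calls $M$, so it is a language model. The set $S_H$ is a table of size $\poly(\lambda)$, so $M'$ takes time $t\cdot\poly(\lambda)$ per token.

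Since $\log T=O(\lambda)$, the generator $G'$ takes time $\poly(\lambda)$ except with negligible probability. Stopping it at that time bound changes its output distribution negligibly. We therefore analyze it without the cutoff, and prove Condition~3 with the bound $\lambda^{-\gamma}/2$.

\subsection{Proof of Theorem~\ref{thm:formal}}

We need one lemma, which says that $f$ is hard on uniform inputs.

\begin{lemma}\label{lem:hard}
Suppose that a circuit $A$ of size $s$ computes $f(x)$ with probability $\alpha$ for uniform $x\in X^K$. Then a circuit of size $s+\poly(\lambda)$ solves RSW puzzles at delay $T$ with probability at least $(\alpha-e^{-\Omega(\lambda)})/K$.
\end{lemma}

\begin{proof}
Call $(n,r)\in X$ \emph{valid} if $n$ is a product of two distinct primes in $(w/2,w]$, $r<n$ and $\gcd(n,r)=1$. There are $\Omega(w^2/\lambda^2)$ such $n$, each with $\phi(n)\ge w^2/4$ choices of $r$. As $|X|=w^4$, an $\Omega(1/\lambda^2)$ fraction of $X$ is valid. A uniform $x$ thus has no valid entry with probability at most $(1-\Omega(\lambda^{-2}))^K=e^{-\Omega(\lambda)}$. Consequently some position $i$ satisfies
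\begin{equation}\label{eq:plant}
\Pr[A(x)=f(x)\text{ and }x_i\text{ is valid}]\ \ge\ (\alpha-e^{-\Omega(\lambda)})/K.
\end{equation}
The solver puts its puzzle in position $i$, fills the other positions uniformly, and returns the $i$th entry of the answer of $A$. Each valid pair occurs as the RSW puzzle with probability at least $\frac1w\cdot\frac1w\cdot\frac1{w^2}$, which is its probability under the uniform distribution on $X$. So the solver's success probability is at least the left side of \eqref{eq:plant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}]
Let $R\in\bits^N$ be uniform and $z\gets\Samp(R)$. By Lemma~\ref{lem:read}, $z$ is distributed as $G$. For each $(x,v)$, the two choices of $c$ give the two possible values of a block. It follows that $\Dec(R)$ is uniform in $\bits^\ell$, and that conditioning on $\Dec(R)=m$ gives exactly the experiment run by $G'(m)$.

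\begin{itemize}
\item \emph{Condition 1.} Let $\eta=\Pr[\Read(z)=\bot]$. This is negligible, because $N+\lambda\le\lambda^5$. By Lemma~\ref{lem:read},
\[
\Pr[\Read(z)\ne R\mid\Dec(R)=m]\ \le\ 2^\ell(\eta+2^{-\lambda})\ =\ \negl(\lambda).
\]
Whenever $\Read(z)=R$ and $\Dec(R)=m\in S_H$, we have $M'(z)=M(m)$.

\item \emph{Condition 2.} If $M'(z)\ne M(z)$, then $\Read(z)\notin\{R,\bot\}$ or $\Dec(R)\in S_H$. This has probability at most $2^{-\lambda}+|S_H|2^{-\ell}=\lambda^{-\Omega(1)}$.

\item \emph{Condition 3.} Suppose that, for infinitely many $\lambda$, a filter $F$ of size at most $t^\eps$ has advantage above $\lambda^{-\gamma}/2$ for some $m$. Pass from $G$ to $G'(m)$ by conditioning the blocks one at a time. At some step $j$, the acceptance probability of $F$ changes by at least $\delta=\lambda^{-\gamma}/(2\ell)$. The blocks are independent, so by averaging we can fix all blocks except the $j$th and keep this gap.

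Let $D(x,v,c)$ insert $(x,v,c\oplus m_j)$ as block $j$, run $\Samp$, and apply $F$. If $c$ is uniform, block $j$ is uniform. If $c=\langle v,f(x)\rangle$, block $j$ is uniform conditioned on having value $m_j$. Thus $D$ distinguishes these two cases with advantage at least $\delta$, and it has size $t^\eps+\poly(\lambda)$.

Fact~\ref{fact:gl} followed by Lemma~\ref{lem:hard} turns $D$ into an RSW solver for delay $T$ with success probability $1/\poly(\lambda)$ and size at most $t^\eps\lambda^{C_0}$. The constant $C_0$ depends only on $G$ and $\gamma$, and not on $C$, because the reduction never evaluates $f$. For $C\ge C_0/\eps$ the size is at most $T^\eps$, which contradicts the security of RSW.\qedhere
\end{itemize}
\end{proof}

\begin{remark}[The entropy hypothesis]\label{rem:entropy}
\citet{ball} write their hypothesis as $H(G)\ge\poly(\lambda)$, where $H$ is Shannon entropy. Their proof of Condition~1 uses it to say that a sample consumes enough randomness except with negligible probability, which is the hypothesis of Theorem~\ref{thm:formal}.

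The distinction matters. Let $G$ output a fixed short prompt $z_0\notin S_H$ with probability $1/2$, and a long uniform string otherwise. Its Shannon entropy can be any polynomial. Let $M$ repeat its prompt. Condition~2 forces $M'(z_0)=M(z_0)$. Condition~3, applied to the filter that tests for $z_0$, forces $G'(m)$ to output $z_0$ with probability at least $1/2-o(1)$. The distance in Condition~1 is then at least $1/2-o(1)$, whatever $G'$ and $M'$ are.

Our construction still applies to such generators. The proofs of Conditions~2 and~3 use no entropy hypothesis. Testing whether $\Read(z)=\bot$ takes time $\poly(\lambda)$, so for large $C$ the proof of Condition~3 also covers this test. Under the RSW assumption, the distance in Condition~1 is therefore at most $\eta+\lambda^{-\gamma}+\negl(\lambda)$, whatever the entropy of $G$. In the example $\eta=1/2$, so this bound is tight up to $o(1)$.
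\end{remark}

\end{document}
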